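# How Much Higher-order Smoothness Helps Zeroth-order Optimization in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function from $T$ noisy values when its minimizer and its derivatives up to order $\beta$ are bounded in entry-wise $\ell_1$ norm. Extrapolated gradient estimates give error $T^{-(\beta-1)/(2\beta)}$ with poly-logarithmic dependence on the dimension. We prove that this rate is minimax optimal, up to logarithms, for every $\beta\ge7$, and that it is not optimal for $\beta=3$. The case $\beta=3$ is the Hessian-smooth setting of Wang, Du, Balakrishnan and Singh. There we strictly improve their exponent $1/3$ without assuming exact sparsity, and we show that no algorithm can raise it above $9/26$.

## 1 INTRODUCTION

An algorithm for stochastic zeroth-order optimization adaptively chooses points $x_1,\dots,x_T\in\mathbb R^d$ and observes
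$$y_k=f(x_k)+\xi_k,\qquad \xi_k\ \text{i.i.d. }\mathcal N(0,1).$$
It then returns an estimate of a minimizer of the unknown convex function $f$. When $d$ exceeds $T$, this task requires structural assumptions.

Wang, Du, Balakrishnan and Singh [1] assume sparse gradients together with $\ell_1$ bounds on the gradient, the Hessian and the minimizer. Their fastest rate, $T^{-1/3}$, also assumes a Lipschitz Hessian. It comes from "twicing", which cancels bias by combining gradient estimates at two radii. They ask whether $\ell_1$ bounds can replace exact sparsity, and whether further conditions of this kind allow the rate $T^{-1/2}$.

With $\beta$ derivatives, the same kind of extrapolation gives the exponent $(\beta-1)/(2\beta)$. In fixed dimension this exponent is never optimal, because convexity alone gives $1/2$. We ask how much convexity adds when only poly-logarithmic dependence on $d$ is allowed. The answer depends on $\beta$. The table lists exponents $a$ of rates $T^{-a}$ under $\ell_1$ bounds alone.

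| Order | Extrapolation | Attained here | Cannot be exceeded |
|---|---|---|---|
| $\beta=3$ | $\frac13$ | $\frac13+\frac1{3597}$ (Theorem 3) | $\frac13+\frac1{78}=\frac9{26}$ (Theorem 2) |
| $\beta=4,5,6$ | $\frac{\beta-1}{2\beta}$ | $\frac{\beta-1}{2\beta}$ | $\frac{\beta-1}{2\beta}+\frac1{2\beta(\beta^2+\beta+1)}$ (Theorem 2) |
| $\beta\ge7$ | $\frac{\beta-1}{2\beta}$ | $\frac{\beta-1}{2\beta}$ | $\frac{\beta-1}{2\beta}$ (Theorem 1) |

The lower bounds apply to all adaptive randomized algorithms, with queries anywhere in $\mathbb R^d$. We do not determine the exact exponent for $3\le\beta\le6$.

### 1.1 Related work

Bias reduction by higher-order kernels goes back to Polyak and Tsybakov [2]. The exponent $(\beta-1)/(2\beta)$ for convex objectives appears, with polynomial factors in $d$, in [3, 4]. Sharp rates are now known under strong convexity [5, 6].

Without strong convexity, the closest work is that of Loginov et al. [5]. For their smoothness classes, where the query complexity is polynomial in $d$, they obtain lower bounds scaling as $\varepsilon^{-2(\beta+1)/\beta}$ against upper bounds scaling as $\varepsilon^{-2\beta/(\beta-1)}$. At $\beta=3$ these correspond to the exponents $3/8$ and $1/3$. For the entry-wise $\ell_1$ classes, we close the analogous gap when $\beta\ge7$ and narrow it from both ends when $\beta=3$.

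Hu et al. [7] show that bias and variance bounds of the usual form cannot by themselves give a rate better than $T^{-1/3}$. Methods that attain $T^{-1/2}$ pay polynomial factors in $d$ [8, 9]. Among them, Obozov, Dvinskikh and Gasnikov [9] learn the shape of a level set at coarse accuracy and reuse it at fine accuracy. Our algorithm shares this principle.

Later work on sparse zeroth-order optimization includes [10, 11, 12]. It assumes bounded errors or pairs of evaluations with shared randomness, and so does not settle the rates in our model.

Our lower bounds use the averaging argument for multi-armed bandits [13] and linear perturbations with a cutoff, as in [6]. The main difficulty is to keep such a perturbation convex when the minimizer lies far beyond the cutoff radius.

## 2 PROBLEM SETUP

### 2.1 Additional notation

For a tensor, $\|\cdot\|_1$ is the sum of the absolute values of its entries. We write $\mathbb B$ for the unit $\ell_1$ ball and $e_i$ for the coordinate vectors. Constants in $\lesssim$ and $\mathcal O(\cdot)$ depend only on $\beta$, and on $\eta$ in Theorem 2. The symbol $\widetilde{\mathcal O}(\cdot)$ also hides fixed powers of $\Lambda=\log(dT)$. Throughout, $T$ exceeds a sufficiently large constant.

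### 2.2 Assumptions and evaluation measures

For an integer $\beta\ge3$, let $\mathcal F_\beta(d)$ consist of the functions $f:\mathbb R^d\to\mathbb R$ that satisfy:

- **C1** (*Convexity*): $f$ is convex and attains its minimum $f^*$ at some $x^*\in\mathbb B$.
- **C2** (*Weak sparsity*): $\|\nabla^kf(x)\|_1\le1$ for all $x$ and $1\le k\le\beta-1$.
- **C3** (*Smoothness*): $\|\nabla^{\beta-1}f(x)-\nabla^{\beta-1}f(x')\|_1\le\|x-x'\|_\infty$ for all $x,x'$.

For $\beta=3$ these are assumptions (A1)–(A4) and (A6) of [1], without the condition $\|\nabla f\|_0\le s$. Other fixed positive constants lead to the same exponents, by rescaling and by repeating queries or adding noise.

The minimax simple regret is
$$\mathcal R_\beta(T,d)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F_\beta(d)}\mathbb E[f(x_{T+1})-f^*],$$
where $x_{T+1}$ is the output. We often use the following consequence of C3: the Taylor polynomial of degree $\beta-1$ at $x$ approximates $f(x+y)$ to within $\|y\|_\infty^\beta/\beta!$.

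## 3 EXTRAPOLATED GRADIENT ESTIMATION

Our baseline combines standard tools: simultaneous perturbation [14], extrapolation and exponential weights.

Run exponential weights with step size $\nu$ on the $2d$ vertices of $\mathbb B$, with linear losses $\widehat g_k$. The mean vectors $x_k\in\mathbb B$ satisfy the classical bound [15, Chapter 2]
$$\sum_k\langle\widehat g_k,x_k-x\rangle\le\frac{\log(2d)}\nu+\frac\nu2\sum_k\|\widehat g_k\|_\infty^2\qquad\text{for all }x\in\mathbb B.\tag{1}$$

Choose $c_1,\dots,c_\beta$ with $\sum_jc_jj^l=\mathbf 1\{l=1\}$ for $0\le l<\beta$. To estimate $\nabla f(x)$, draw $z$ uniformly from $\{\pm1\}^d$, observe $y_j$ at $x+j\delta z$, and form $\delta^{-1}(\sum_jc_jy_j)z$.

**Lemma 1.** *Let $f\in\mathcal F_\beta(d)$, and let $a$ be a known vector with $\|a\|_\infty\le1$. With $m\le T$ queries one can minimize $f+\langle a,\cdot\rangle$ over $\mathbb B$ to accuracy $\widetilde{\mathcal O}(m^{-(\beta-1)/(2\beta)})$, with probability at least $1-T^{-3}$. In particular, $\mathcal R_\beta(T,d)=\widetilde{\mathcal O}(T^{-(\beta-1)/(2\beta)})$.*

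All proofs are in the appendix.

## 4 LOWER BOUNDS

### 4.1 Hiding one coordinate

Our hard functions $f_1,\dots,f_s$ depend on the first $s\le d$ coordinates, so we define them on $\mathbb R^s$. Each $f_i$ descends along $e_i$ and otherwise resembles a common function $f_0$. We write $\operatorname{avg}_j=\frac1s\sum_{j\le s}$ and $r^2=\operatorname{avg}_jx_j^2$.

**Lemma 2.** *Let $f_1,\dots,f_s\in\mathcal F_\beta(d)$, and let $f_0$ be measurable. Suppose each $x$ is measurably assigned a set $U(x)\subseteq[s]$ of "exposed" indices such that*

1. $|U(x)|\le s/(8T)$;
2. $\frac1s\sum_{i\notin U(x)}(f_i(x)-f_0(x))^2\le1/(16T)$;
3. *$f_i(x)-f_i^*<\Delta$ for at most $s/8$ indices $i$.*

*Then $\mathcal R_\beta(T,d)\ge\Delta/2$.*

To apply the lemma, we switch off a signal $-\varepsilon x_i$ when the other coordinates become large. Smoothness forces this to happen over a distance of at least about $(\varepsilon|x_i|)^{1/\beta}$. A cutoff that depends on $x_i$ in this way creates negative curvature. The two constructions below handle this differently.

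### 4.2 Extrapolation is optimal for $\beta\ge7$

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
$$S_i(y)=\operatorname{avg}_j\frac{y_j^4}{1+y_i^2+y_j^2},\qquad h_i(y)=y_i\,\chi(S_i(y)).$$
The quantity $S_i$ controls the energy of the coordinates that are at least as large as $\max\{1,|y_i|\}$.

**Lemma 3.** *For every $y\in\mathbb R^s$:*

1. $\operatorname{avg}_ih_i(y)^2\le7$.
2. *$\|\nabla h_i(y)\|_1\lesssim s^{1/4}$, and $\|\nabla^kh_i(y)\|_1\lesssim1$ for $2\le k\le\beta$.*
3. *If $\nabla^2h_i(y)\ne0$, then $1\le\operatorname{avg}_jy_j^2\lesssim\sqrt s$.*

Set $\rho=(112T)^{-1/(2\beta)}$, $\varepsilon=\rho^{\beta-1}$ and $s=\lceil\rho^{-3}\rceil$. For a large constant $C_0$ and a small constant $c_0\le1$, let
$$Q(x)=C_0\varepsilon s^2(1+r^4)^{1/4},\qquad f_i(x)=c_0\big[Q(x)-\varepsilon\rho\,h_i(x/\rho)\big].\tag{2}$$
Near the origin $Q$ grows quartically. It is almost flat along each axis, but it is curved in every direction wherever the cutoff acts.

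**Theorem 1.** *Let $\beta\ge7$ and $d\ge\lceil(112T)^{3/(2\beta)}\rceil$. Then*
$$T^{-\frac{\beta-1}{2\beta}}\lesssim\mathcal R_\beta(T,d)\le\widetilde{\mathcal O}\big(T^{-\frac{\beta-1}{2\beta}}\big).$$

*Remark 1.* The functions (2) depend on $s\lesssim T^{3/14}$ coordinates. They therefore satisfy all of (A1)–(A6) in [1], including exact sparsity with $s^3\ll T$.

### 4.3 A lower bound for every $\beta\ge3$

The coefficient $\varepsilon s^2\asymp\rho^{\beta-7}$ in (2) is unbounded for $\beta<7$. We now preserve convexity by letting the slope along $e_i$ increase once $x_i$ exceeds a threshold. This change is easy to detect, so the threshold must grow with the other coordinates until few indices can exceed it at once.

Fix $\eta\in(0,1/3]$ and an even integer $q\ge3\beta/\eta$. Put
$$\varepsilon=\tau^\beta,\qquad\rho=\tau^{1+1/\beta},\qquad K=\tau^{-\eta},\qquad s=\lceil\tau^{-q-1}\rceil,$$
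where $\tau$ is determined by $128T\varepsilon^2\rho^2=1$. Fix a smooth convex $\omega$ with $\omega(z)=0$ for $z\le1$ and $\omega(z)=z-\frac32$ for $z\ge2$. With $t=x_i$, define
$$M=(\tau^q+\operatorname{avg}_jx_j^q)^{1/q},\qquad\theta=KM,\qquad W=\tfrac12\big(r^2/\rho^2+M^\beta/\tau^\beta\big),$$
$$u=\theta\,\omega(t/\theta),\qquad v=\theta\,\omega(-t/\theta),\qquad\psi=t-u+v,\qquad\Gamma=u+v+\tfrac32\theta.$$
Here $\theta$ is the threshold, and $\psi$ is $t$ smoothly clipped to $[-\frac32\theta,\frac32\theta]$.

On $\Omega=\{\Gamma<\frac12\}$, with $C_1=10+6\|\omega''\|_\infty$, set
$$F=\varepsilon\Big[\omega(4-W-\psi)-\omega(4-W)+v-u+\frac W{1-u}+C_1W\Big].\tag{3}$$
Finally, let
$$G_i=\begin{cases}F+\frac1{10}\,\omega\big(10(\Gamma-F)-2\big)&\text{on }\Omega,\\ \Gamma-0.35&\text{elsewhere.}\end{cases}$$

**Lemma 4.** *The function $G_i$ is smooth and convex on $\mathbb R^s$, and $\|\nabla^kG_i\|_1\lesssim K^\beta$ for $1\le k\le\beta$. Moreover, $|F|\le0.01$ on $\Omega$, and $G_i=F$ wherever $\Gamma\le0.29$.*

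**Theorem 2.** *For every $\beta\ge3$ and $\eta>0$ there is a constant $C$ such that, for $d\ge T^C$,*
$$\mathcal R_\beta(T,d)\gtrsim T^{-\frac{\beta^2}{2(\beta^2+\beta+1)}-\eta}.$$
*In particular, $\mathcal R_3(T,d)\gtrsim T^{-9/26-\eta}$.*

*Remark 2.* Here $s$ is a large power of $T$. The theorem limits guarantees that are poly-logarithmic in both $d$ and the sparsity. It does not exclude a rate $\mathrm{poly}(s)\,T^{-1/2}$.

## 5 FASTER RATES WITH HESSIAN SMOOTHNESS

### 5.1 Smoothing along flat directions

Now let $\beta=3$. To reach accuracy $\varepsilon$ with $\varepsilon^{-3}/K$ queries, we probe at radius $\sqrt{K\varepsilon}$. The gradient bias can then be of order $K\varepsilon$. However, only the bias in the direction of $x^*$ matters.

Small entries of that direction contribute little bias, by C3. Entries on coordinates of low curvature can be corrected using convexity. For the remaining coordinates, we find directions in which $f$ is nearly flat and average the bias away along them. These directions come from coarse minimizations of linear tilts of $f$, in the spirit of barycentric spanners [16].

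After reducing $T$ by a constant factor, assume $T=K^{1199}$ for an integer $K$. Put $\varepsilon=K^{-400}$, so that $T=\varepsilon^{-3}/K$, and
$$\rho=\sqrt{K\varepsilon},\qquad\delta=K^2\sqrt\varepsilon,\qquad h=4K^4\sqrt\varepsilon,\qquad\alpha=\rho^2/\delta^2=K^{-3},$$
$$p=K^{-8},\qquad N=K^2/\sqrt\varepsilon,\qquad n=162K^5N,\qquad\gamma=K^4\varepsilon^{5/6}.$$
Let $\mathrm{Tilt}(a)\in\mathbb B$ be the output of Lemma 1 for $f-\gamma\langle a,\cdot\rangle$ with $\lfloor T/n\rfloor$ queries.

**Algorithm 1** (Mirror descent with learned smoothing).

*Initialization.* Set $x^\circ=\mathrm{Tilt}(0)$, and let $V$ be a matrix with $d$ rows and no columns. At all times write $R=(I+VV^\top)^{-1}$ and $\Sigma=I-R$.

*Iterations.* Make a single run of exponential weights with $T$ steps and step size $\rho/\sqrt T$, divided into $K^3$ equal epochs. At an iterate $x$:

1. Draw $\pi\in\mathbb R^d$ with independent entries equal to $\pm h$ with probability $p/2$ each, and to $0$ otherwise. Draw independent standard Gaussians $z,z'\in\mathbb R^d$ and $z''\in\mathbb R$. Set
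$$\zeta=\pi+h\Sigma^{1/2}z'+hz''(x-x^\circ).$$
2. Observe $Y_\rho$ at $x+\zeta+\rho z$, $Y_\delta$ at $x+\zeta+\delta z$, and $Y_0$ at $0$.
3. Update with the loss $\widehat g$ and record the curvature estimates $\widehat\kappa_i$, where
$$\widehat g=\Big[(1+\alpha)\frac{Y_\rho-Y_0}\rho-\alpha\frac{Y_\delta-Y_0}\delta\Big]z,\qquad\widehat\kappa_i=2(Y_\delta-Y_0)\frac{\mathbf 1\{\pi_i\ne0\}-p}{p(1-p)}.$$

*End of an epoch.* Let $A$ consist of the $\min\{N,d\}$ indices with the largest epoch averages of $\widehat\kappa_i$. For each $i\in A$, repeat the following $81K^2$ times: set $a=Re_i$, and append $\mathrm{Tilt}(a)-x^\circ$ and $\mathrm{Tilt}(-a)-x^\circ$ to $V$.

*Output.* Return the average of the iterates.

The matrix $V$ never has more than $n$ columns, so the algorithm makes at most $5T$ queries.

### 5.2 Rates of convergence

The first lemma bounds the effect of the bias in one step. Write $u^\circ=x^*-x^\circ$.

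**Lemma 5.** *Condition on the past at a step with iterate $x$. Let $g=\mathbb E\widehat g$ and $\kappa_i=\mathbb E\widehat\kappa_i$. Let $b$ be $Ru^\circ$ with all entries of modulus less than $1/K$ set to zero. Then $\|b\|_1\le4K$, $\kappa_i\ge0$, $\sum_i\kappa_i\lesssim h^2$, and*
$$f(x)-\mathbb Ef(x^*+\zeta)\le\langle g,x-x^*\rangle+\widetilde{\mathcal O}(\varepsilon)+\min\Big\{\widetilde{\mathcal O}(K\varepsilon),\ \frac\alpha h\sum_i|b_i|\kappa_i\Big\}.$$

The second lemma shows that smoothing in all the learned directions at once costs little.

**Lemma 6.** *Suppose $V$ has at most $n$ columns $v_j$. Suppose that $x^\circ$ and all points $x^\circ+v_j$ lie in $\mathbb B\cap\{f\le f^*+3\gamma\}$. Then $\operatorname{tr}(\nabla^2f(x^*)\Sigma)=\widetilde{\mathcal O}(K^{-8})$.*

**Theorem 3.** *For every $d$,*
$$\mathcal R_3(T,d)=\widetilde{\mathcal O}\big(T^{-400/1199}\big).$$

*Remark 3.* The gain over $1/3$ is too small to matter in practice, and we have not optimized it. It shows that the conclusion of Theorem 1 is false at $\beta=3$. It also shows that the exponent in [1, Theorem 3] can be improved with no dependence on the sparsity.

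## 6 CONCLUDING REMARKS

Under entry-wise $\ell_1$ bounds, extrapolation is optimal for very smooth convex functions and suboptimal for functions with a Lipschitz Hessian. Two questions remain.

1. What is the least $\beta_0$ such that extrapolation is optimal for all $\beta\ge\beta_0$? Our results give $4\le\beta_0\le7$.
2. Where in $[400/1199,\,9/26]$ is the optimal exponent for $\beta=3$?

## APPENDIX: PROOFS

We use two tools throughout.

**Bernstein's inequality** [17]. Let $X_1,\dots,X_m$ be martingale differences with $\mathbb E[|X_k|^j\mid\text{past}]\le\frac12j!\,\sigma^2B^{j-2}$ for all $j\ge2$. Then $|\sum_kX_k|\lesssim\sigma\sqrt{mx}+Bx$ with probability at least $1-2e^{-x}$. For independent centered variables bounded by $B$, one may replace $m\sigma^2$ by the total variance.

**Size and scale.** Say that $\varphi$ has *size $a$ and scale $l$* at a point if $\|\nabla^k\varphi\|_1\lesssim al^{-k}$ there for $0\le k\le\beta$. The scale can always be decreased. Since $\|A\otimes B\|_1=\|A\|_1\|B\|_1$, the product and chain rules give the following at a common scale:

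- Sizes multiply under products.
- Applying a fixed smooth function to a function of size $1$ gives size $1$.
- If $\varphi>0$ has size equal to its own value, then so does every fixed power of $\varphi$.

### Proof of Lemma 1

Take $m'=\lfloor m/\beta\rfloor$ steps, with $\delta=m^{-1/(2\beta)}$ and $\nu=\delta/\sqrt m$. Use $\widehat g=a+\delta^{-1}(\sum_jc_jy_j)z$. Taylor's formula gives
$$\sum_jc_jf(x+j\delta z)=\delta\langle\nabla f(x),z\rangle+\mathcal O(\delta^\beta).$$
Hence $\|\mathbb E\widehat g-a-\nabla f(x)\|_\infty\lesssim\delta^{\beta-1}$. Since $|\langle\nabla f,z\rangle|\le1$, we also have $\|\widehat g\|_\infty\lesssim1+|\xi|/\delta$ for a standard Gaussian $\xi$.

Apply (1) with $x$ a minimizer over $\mathbb B$, and apply Bernstein's inequality to the centered inner products. By convexity, the average iterate has error $\widetilde{\mathcal O}(\delta^{\beta-1}+1/(\delta\sqrt{m'}))$ with the stated probability. ∎

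### Proof of Lemma 2

Let $\widetilde f_i(x)$ equal $f_0(x)$ if $i\in U(x)$, and $f_i(x)$ otherwise. Let $P_0,P_i,\widetilde P_i$ be the laws of the run under $f_0,f_i,\widetilde f_i$. Let $E_i$ be the event that no query exposes $i$ and the output has regret at least $\Delta$ for $f_i$.

Conditions 1 and 3 give $\operatorname{avg}_iP_0(E_i)\ge3/4$. The chain rule and condition 2 give
$$\operatorname{avg}_i\mathrm{KL}(P_0\|\widetilde P_i)=\tfrac12\,\mathbb E_0\sum_{k\le T}\operatorname{avg}_i(\widetilde f_i-f_0)^2(x_k)\le\tfrac1{32}.$$
By Pinsker's and Jensen's inequalities, $\operatorname{avg}_i\widetilde P_i(E_i)\ge5/8$. With the same randomness, the runs under $f_i$ and $\widetilde f_i$ agree until a query exposes $i$. Thus $P_i(E_i)=\widetilde P_i(E_i)$, and the claim follows. ∎

### Proof of Lemma 3

*Part 1.* Let $I=\{i:|y_i|\ge1,\ S_i\le2\}$. If $I$ is nonempty, choose $i_0\in I$ with $|y_{i_0}|$ least. For $j\in I$ we have $1+y_{i_0}^2+y_j^2\le3y_j^2$. Hence $\frac1s\sum_{j\in I}y_j^2\le3S_{i_0}\le6$. Outside $I$ we have $|h_i|\le1$.

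*Part 2.* We may assume $S_i\le2$, since otherwise $h_i$ vanishes nearby. Put $t=(1+y_i^2)^{1/2}$. The term $j=i$ of $S_i$ shows that $t\lesssim\sqrt s$.

Let $\phi(a,b)=b^4/L^2$ with $L^2=1+a^2+b^2$. Derivatives of $L^{-2}$ of order $j$ are $\mathcal O(L^{-2-j})$, and $|b|=\phi^{1/4}L^{1/2}$. So every derivative of $\phi$ of order $k$ is at most a constant times
$$\sum_{j\le\min(k,4)}|b|^{4-j}L^{-2-k+j}=\sum_{j\le\min(k,4)}\phi^{1-j/4}L^{-k+j/2}\lesssim(1+\phi)L^{-k/2}.$$
Each term of $S_i$ involves at most two coordinates and has $L\ge t$. Therefore $S_i$, and hence $\chi(S_i)$, has size $1$ and scale $\sqrt t$. The factor $y_i$ has size $t$ at that scale. Thus $\|\nabla^kh_i\|_1\lesssim t^{1-k/2}$.

*Part 3.* A nonzero Hessian requires $1\le S_i\le2$. Let $E=\operatorname{avg}_jy_j^2$. Then $E\ge S_i\ge1$. Cauchy–Schwarz gives $E^2\le S_i(t^2+E)$, so $E\lesssim t\lesssim\sqrt s$. ∎

### Proof of Theorem 1

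The upper bound is Lemma 1. For the lower bound we check that the functions (2) satisfy Lemma 2.

*Derivatives.* We have $\|\nabla r^2\|_1\le2r$ and $\|\nabla^2r^2\|_1=2$. So $(1+r^4)^{1/4}$ has size and scale $1+r$, and its derivatives of orders $1,\dots,\beta$ are bounded. Its coefficient satisfies $\varepsilon s^2\lesssim\rho^{\beta-7}\le1$.

By Lemma 3, the perturbation $\varepsilon\rho h_i(x/\rho)$ has gradient of norm $\mathcal O(\varepsilon s^{1/4})$. For $2\le k\le\beta$ its $k$th derivative has norm $\mathcal O(\varepsilon\rho^{1-k})$. These norms are all bounded, so C2 and C3 hold for small $c_0$.

*Convexity.* The Hessian of the perturbation has operator norm $\mathcal O(\varepsilon/\rho)$. By Lemma 3 it vanishes unless $\rho^2\le r^2\lesssim\rho^2\sqrt s\lesssim\sqrt\rho$. In that region $r\le1$.

The Hessian of $(1+r^4)^{1/4}$ has eigenvalues $3r^2(1+r^4)^{-7/4}/s$ and $r^2(1+r^4)^{-3/4}/s$. So $Q$ is convex everywhere, and in the region above
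$$\nabla^2Q\succeq\tfrac12C_0\varepsilon s\rho^2I\succeq\tfrac12C_0(\varepsilon/\rho)I.$$
Thus $f_i$ is convex for a sufficiently large $C_0\ge2$.

*Minimizer.* The function $f_i$ is convex and even in each $x_j$ with $j\ne i$. Hence $f_i(x)\ge f_i(x_ie_i)$. For $|t|\le1$ we have $S_i(te_i/\rho)\le1/(s\rho^2)<1$, so
$$f_i(te_i)=c_0\varepsilon\big[C_0s^2(1+t^4/s^2)^{1/4}-t\big].$$
The derivative is negative at $0$ and positive at $1$, which proves C1. Taking $t=C_0^{-1/3}$ gives $f_i^*\le c_0Q(0)-2\Delta$, where $\Delta=\frac38c_0C_0^{-1/3}\varepsilon$.

*Testing.* Take $f_0=c_0Q$ and $U(x)=\emptyset$. Lemma 3 gives
$$\operatorname{avg}_i(f_i-f_0)^2\le7\varepsilon^2\rho^2=\frac1{16T}.$$
If $f_i(x)-f_i^*<\Delta$, then $f_0(x)-f_i(x)>\Delta$, because $Q(x)\ge Q(0)$. By the last display this holds for an $\mathcal O(\rho^2)$ fraction of the indices. Lemma 2 now gives the result. ∎

### Proof of Lemma 4

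*Preliminaries.* We have $0\le\omega'\le1$, $\omega(z)\ge(z-\frac32)_+$ and $-\frac32\le\omega(z)-z\omega'(z)\le0$. Consequently:

- $\Gamma\ge\max\{|t|,\frac32\theta\}$, with $\Gamma=|t|$ if $|t|\ge2\theta$ and $\Gamma\le2\theta$ otherwise.
- On $\Omega$, we have $\theta<\frac13$ and $u,v,|t|,|\psi|<\frac12$.
- As perspectives, $u$, $v$ and $\Gamma$ are convex in $(t,\theta)$. Also $\Gamma$ is nondecreasing in $\theta$.

Since $M$ is convex, $\Gamma$ is convex in $x$, and $\nabla^2u,\nabla^2v\succeq-\frac32K\nabla^2M$.

Next, $W\ge\frac12$. The function $\sqrt W$ is convex, being a Euclidean norm of nonnegative convex functions. Therefore
$$\nabla W\nabla W^\top\preceq2W\nabla^2W.\tag{4}$$

Put $E=\frac12(\varepsilon M^2/\rho^2+M^\beta)$. Since $r\le M$, we have $\varepsilon W\le E$. Also
$$\theta\varepsilon M^2/\rho^2=(K\tau^{1-2/\beta})\,\tau^{\beta-3}M^3\le M^\beta,$$
because $\eta\le\frac13$ and $M\ge\tau$. Thus on $\Omega$,
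$$\theta E\le M^\beta.\tag{5}$$
It follows that $|F|\lesssim\varepsilon W\le1/K$, so $|F|\le0.01$ for large $T$. It also follows that $\nabla^2W\succeq\varepsilon^{-1}M^{\beta-1}\nabla^2M\succeq KW\nabla^2M$. Hence
$$\nabla^2u,\ \nabla^2v\succeq-\tfrac3{2W}\nabla^2W.\tag{6}$$

*Convexity of $F$.* Let $a=\omega'(4-W-\psi)$ and $w=\nabla u/(1-u)$. Differentiating (3) gives
$$\begin{aligned}\varepsilon^{-1}\nabla^2F={}&\omega''(4-W-\psi)(\nabla W+\nabla\psi)^{\otimes2}\\&+\frac{\nabla^2W+\nabla Ww^\top+w\nabla W^\top+2Www^\top}{1-u}\\&+\Big(a-1+\frac W{(1-u)^2}\Big)\nabla^2u+(1-a)\nabla^2v\\&+\big(C_1+\omega'(4-W)-a\big)\nabla^2W-\omega''(4-W)(\nabla W)^{\otimes2}.\end{aligned}$$

The first line is positive semidefinite. So is the second, since by (4) its numerator dominates $(\nabla W+2Ww)^{\otimes2}/(2W)$.

In the third line, the coefficient of $\nabla^2u$ lies in $[0,4W]$, because $a=1$ whenever $W\le1$. The coefficient of $\nabla^2v$ lies in $[0,2W]$. By (6), this line dominates $-9\nabla^2W$.

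Finally, $\omega''(4-W)\ne0$ requires $W\le3$. By (4), the last line dominates $(C_1-1-6\|\omega''\|_\infty)\nabla^2W=9\nabla^2W$. Hence $F$ is convex on $\Omega$.

*Derivatives of $F$.* Hölder's inequality shows that $M^q$ has size $M^q$ and scale $M$. So, at scale $M$, the function $\theta$ has size $\theta$ and $\varepsilon W$ has size $E$.

Where $|t|\le2\theta$, the ratio $t/\theta$ has size $1$ and scale $M$. Elsewhere $u$, $v$ and $\psi$ are locally linear in $(t,\theta)$. Thus $\psi$ has size $\theta$ and scale $M$. Likewise, at each point we can write $u=\iota t+\widetilde u$, where $\iota\in\{0,1\}$ and $\widetilde u$ has size $\theta$ and scale $M$. The same holds for $v$ with $-t$ in place of $t$.

On $\Omega$ we have $\tau\le M\le1$. We bound the terms of $F$ in turn.

- The terms $\varepsilon u$ and $\varepsilon v$ have bounded derivatives, since $\varepsilon M^{-\beta}\le1$.
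- The term $\varepsilon W=\frac12(\varepsilon r^2/\rho^2+M^\beta)$ has bounded derivatives, since $\varepsilon\le\rho^2$.
- For the quotient, write
$$\frac{\varepsilon W}{1-u}=\frac{\varepsilon W}{1-\iota t}+\frac{\varepsilon W\widetilde u}{(1-u)(1-\iota t)}.$$
The first summand has bounded derivatives. The second has size $\theta E\le M^\beta$ and scale $M$ by (5), so it does too.
- The remaining difference equals $-\varepsilon\psi\int_0^1\omega'(4-W-\lambda\psi)\,d\lambda$. It vanishes unless $W\le4$. In that case $M\lesssim\tau$ and $r\lesssim\rho$. At scale $\rho$, the function $W$ then has size $1$ and $\psi$ has size $K\tau\le1$. The difference therefore has size $\varepsilon K\tau=K\rho^\beta$ and scale $\rho$.

Altogether, $\|\nabla^kF\|_1\lesssim K$ on $\Omega$ for $k\le\beta$.

*Gluing.* Since $|F|\le0.01$, we have $G_i=F$ where $\Gamma\le0.29$, and $G_i=\Gamma-0.35$ where $\Gamma\ge0.41$. So $G_i$ is smooth. The map $(F,\Gamma)\mapsto G_i$ is convex and nondecreasing in both arguments. Hence $G_i$ is locally convex everywhere, and so convex.

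Where $\Gamma\ge\frac14$, either $\Gamma=|t|$ locally, or $|t|\le2\theta$ and $\theta\ge\frac18$. In the second case $\|\nabla^k\Gamma\|_1\lesssim\theta M^{-k}=K^k\theta^{1-k}\lesssim K^k$ for $k\ge1$. The chain rule gives the stated bound on $G_i$. ∎

### Proof of Theorem 2

We may assume $\eta\le\frac13$. Let $f_i=c_0K^{-\beta}G_i$ with a small $c_0\le1$. Lemma 4 gives convexity, C2 and C3. As before, evenness gives $G_i(x)\ge G_i(x_ie_i)$. Moreover $G_i(0)\le0.01$, while $G_i\ge0.15$ if $|x_i|\ge\frac12$. Thus C1 holds.

Let $U(x)=\{i:|x_i|>\theta\}$. Since $\operatorname{avg}_jx_j^q\le M^q$, Markov's inequality gives $|U(x)|/s\le K^{-q}\le\tau^{3\beta}$. This is at most $1/(8T)$, because $T\asymp\tau^{-2\beta-2-2/\beta}$ and $2+2/\beta<\beta$.

Define $G_0$ and $f_0$ by the same formulas with $t=0$, leaving $r$ and $M$ unchanged. If $i\notin U(x)$, then $u=v=0$, $\psi=x_i$ and $\Gamma=\frac32\theta$. The gluing map is $1$-Lipschitz in $F$, so
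$$|G_i(x)-G_0(x)|\le\varepsilon|x_i|\,\mathbf 1\{W\le4\}.$$
Since $W\le4$ implies $r^2\le8\rho^2$, condition 2 of Lemma 2 holds.

At $x=e_i/4$, the choice of $s$ gives $W=\frac12+\mathcal O(\tau)$ and $\Gamma=\frac14$. Both arguments of $\omega$ in (3) exceed $2$, and $u\le\frac14$. Therefore
$$G_i(e_i/4)=\varepsilon\Big[-\frac14+\frac W{1-u}+C_1W\Big]\le\varepsilon\Big[\frac{1+C_1}2-\frac1{12}+\mathcal O(\tau)\Big].$$
Now suppose $i\notin U(x)$. If $x\notin\Omega$, then $G_i(x)\ge0.15$. If $x\in\Omega$, then
$$G_i(x)\ge F\ge\varepsilon\big[(1+C_1)W-\theta\,\mathbf 1\{W\le4\}\big]\ge\varepsilon\Big[\frac{1+C_1}2-\mathcal O(K\tau)\Big].$$
So every unexposed index has regret at least $\Delta=c_0K^{-\beta}\varepsilon/20$, which gives condition 3. Finally, $\Delta\asymp\varepsilon^{1+\eta}$ and $\varepsilon\asymp T^{-\beta^2/(2(\beta^2+\beta+1))}$. ∎

### Proof of Lemma 5

Let $f_r(y)=\mathbb Ef(y+rz)$ and $\phi_r=f_r-f$. The function $f_r$ is convex and satisfies C2 and C3. Taylor's formula for $f$ and for $\nabla f$ gives, uniformly in $y$,
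$$\phi_r=\tfrac12r^2\operatorname{tr}\nabla^2f+\widetilde{\mathcal O}(r^3),\qquad\|\nabla\phi_r\|_1=\widetilde{\mathcal O}(r^2).\tag{7}$$
In particular, $\phi_\rho-\alpha\phi_\delta=\widetilde{\mathcal O}(\rho^2\delta)$.

Since $\|Ru^\circ\|_2\le2$, we have $\|b\|_1\le4K$. The support $J$ of $b$ has at most $4K^2$ elements.

*Curvatures.* With $y^{(i)}=x+\zeta-\pi_ie_i$, the definition of $\widehat\kappa_i$ gives
$$\kappa_i=\mathbb E\big[f_\delta(y^{(i)}+he_i)+f_\delta(y^{(i)}-he_i)-2f_\delta(y^{(i)})\big]\ge0.\tag{8}$$
By convexity,
$$\tfrac p2\kappa_i=\mathbb E[f_\delta(x+\zeta)-f_\delta(y^{(i)})]\le\mathbb E[\pi_i\,\partial_if_\delta(x+\zeta)].$$
Sum over $i$ and expand $\nabla f_\delta$ around $x+\zeta-\pi$, which is independent of $\pi$. This gives $\frac p2\sum_i\kappa_i\le ph^2+h^3/2$. Since $h\le p$, we get $\sum_i\kappa_i\lesssim h^2$.

*Reduction to a remainder.* Freeze the law of $\zeta$, and write $\bar\varphi(y)=\mathbb E\varphi(y+\zeta)$ for any function $\varphi$. Gaussian integration by parts gives
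$$g=\nabla\bar f_\rho(x)-\alpha\nabla\bar\phi_\delta(x)+\alpha\nabla\bar\phi_\rho(x).$$
Put $u=x^*-x$ and $t=h/(4K)=K\delta$, and define
$$D(y)=\bar\phi_\delta(x+y)-\bar\phi_\delta(x)-\langle\nabla\bar\phi_\delta(x),y\rangle.$$
We have $f\le\bar f$, and both $\bar f$ and $\bar f_\rho$ are convex. Together with (7), this gives
$$\begin{aligned}f(x)-\bar f(x^*)&\le\frac{\bar f(x)-\bar f(x+tu)}t\\&\le-\langle\nabla\bar f_\rho(x),u\rangle+\frac{\bar\phi_\rho(x+tu)-\bar\phi_\rho(x)}t\\&\le-\langle g,u\rangle+\frac\alpha tD(tu)+\widetilde{\mathcal O}\Big(\alpha\rho^2+\frac{\rho^2\delta}t\Big).\end{aligned}$$
The last term is $\widetilde{\mathcal O}(\varepsilon)$. By (7), $|D(tu)|=\widetilde{\mathcal O}(t\delta^2)$. Since $\alpha\delta^2=K\varepsilon$, this proves the first bound in the minimum. For the second it suffices to show
$$D(tu)\le\frac th\sum_i|b_i|\kappa_i+\widetilde{\mathcal O}(t\delta^2/K).\tag{9}$$

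Decompose $u=w+b+b'$, where $w=\Sigma u^\circ-(x-x^\circ)$ and $b'=Ru^\circ-b$.

*Small entries.* Since $\|b'\|_\infty\le1/K$, (7) gives $|D(tu)-D(tw+tb)|=\widetilde{\mathcal O}(t\delta^2/K)$.

*Smoothed directions.* Integration by parts in $(z',z'')$ gives
$$\langle\nabla\bar\phi_\delta(y),w\rangle=h^{-1}\,\mathbb E\big[\phi_\delta(y+\zeta)\,(\langle\Sigma^{1/2}u^\circ,z'\rangle-z'')\big].$$
The Gaussian factor has variance at most $5$. By (7), this function of $y$ is $\widetilde{\mathcal O}(\delta^2/h)$-Lipschitz in $\ell_\infty$. Both $w$ and $b$ have bounded $\ell_\infty$ norm. Integrating along $w$ therefore gives
$$|D(tw+tb)-D(tb)|=\widetilde{\mathcal O}(t^2\delta^2/h)=\widetilde{\mathcal O}(t\delta^2/K).$$

*Large entries.* The quantity $D(tb)$ is the expected first-order remainder of $\phi_\delta$ at $x+\zeta$ with increment $tb$. The event that $\pi$ is nonzero somewhere on $J$ has probability at most $p|J|\le4K^{-6}$. By (7) it contributes $\widetilde{\mathcal O}(t\delta^2/K)$.

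On the complementary event, bound the remainder of $\phi_\delta$ by that of $f_\delta$. This is valid because $f$ is convex. The remainder of $f_\delta$ is a nonnegative convex function of the increment that vanishes at $0$. The increment $tb$ is a combination of the vectors $\pm he_i$, $i\in J$, with weights $t|b_i|/h$ that sum to at most $1$.

On this event $x+\zeta=y^{(i)}$ for every $i\in J$. So the remainder at $\pm he_i$ is at most the nonnegative second difference inside (8). Taking expectations proves (9). ∎

### Proof of Lemma 6

We construct a random near-optimal point that fluctuates little in $\ell_\infty$ and whose covariance dominates a multiple of $\Sigma$.

Pad $V$ with zero columns until it has exactly $n$. Put $\lambda=K^{-8}$ and $m=(\lambda^2/\gamma)^{1/3}$, so that $1\le m\le n$.

*Truncation.* Let $\widetilde V$ be $V$ with its singular values truncated at $\sqrt{n/m}\ge1$. Then $\Sigma\preceq\widetilde V\widetilde V^\top$. The columns of $V$, and hence those of $\widetilde V$, have Euclidean norm at most $2$. Since $\|V\|_F^2\le4n$, at most $4m$ singular values are changed. Thus $\widetilde V=V(I-P)$, where $0\preceq P\preceq I$ and $\operatorname{tr}P\le4m$.

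*Random coefficients.* Let $c_j=(1+nP_{jj}/m)^{1/2}$. Then
$$\sum_jc_j\le\sqrt5\,n,\qquad 1\le c_j^2\le\frac{2n}m,\qquad|P_{jl}|\le\frac mnc_jc_l.$$
Let $\vartheta_j$ be independent centered variables taking the two values $1/(mc_j)$ and $-c_j/n$. Each has variance $1/(mn)$, and $|\vartheta_j|\le2/(mc_j)$. The following bounds hold.

| Sum | Variance at most | Each term at most |
|---|---|---|
| $(P\vartheta)_j$ | $c_j^2/n^2$ | $2c_j/n$ |
| $\sum_j\vartheta_j$ | $1/m$ | $2/m$ |
| $(\widetilde V\vartheta)_i$ | $1/m^2$ | $4/m$ |

The first row uses $P^2\preceq P$, and the third uses $\|\widetilde V\|_{\rm op}^2\le n/m$.

Bernstein's inequality gives $\mathbb E\|\widetilde V\vartheta\|_\infty^3=\widetilde{\mathcal O}(m^{-3})$. It also shows that, with probability at least $1-T^{-3}$, we have $|\sum_j\vartheta_j|\lesssim\Lambda$ and $|(P\vartheta)_j|\lesssim\Lambda c_j/n$ for all $j$.

For a large constant $C$, put $\nu=(C\Lambda)^{-2}$ and
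$$\mu=\nu\big[(I-P)\vartheta+C\Lambda c/n\big]\in\mathbb R^n.$$
Recall that $\vartheta_j\ge-c_j/n$. So on the event above, $\mu$ has nonnegative entries with sum at most $1$. The vector $\mathbb E\mu$ has the same property.

*The random point.* Let $Z=(1-\lambda)x^*+\lambda(x^\circ+V\mu)$. On that event, convexity gives $f(Z)\le f^*+3\lambda\gamma$. In all cases $f(Z)-f^*\le\|Z-x^*\|_\infty\lesssim n$. Hence $\mathbb Ef(Z)\le f^*+4\lambda\gamma$.

We have $Z-\mathbb EZ=\lambda\nu\widetilde V\vartheta$. Expand $f$ at $\mathbb EZ$, with Hessian $H_0$, and use $f(\mathbb EZ)\ge f^*$. This gives
$$\frac{\lambda^2\nu^2}{2mn}\operatorname{tr}(H_0\widetilde V\widetilde V^\top)\le4\lambda\gamma+\widetilde{\mathcal O}(\lambda^3/m^3).$$
Since $H_0\succeq0$, we conclude that
$$\operatorname{tr}(H_0\Sigma)=\widetilde{\mathcal O}(n\gamma^{2/3}\lambda^{-1/3})=\widetilde{\mathcal O}(K^{37/3}\varepsilon^{1/18})=\widetilde{\mathcal O}(K^{-8}).$$
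Finally, $\|\mathbb EZ-x^*\|_\infty\le2\lambda$ and $|\Sigma_{ij}|\le1$. By C3, replacing $H_0$ with $\nabla^2f(x^*)$ changes the trace by at most $2\lambda$. ∎

### Proof of Theorem 3

We show that Algorithm 1 has expected regret $\widetilde{\mathcal O}(\varepsilon)$, where $\varepsilon=T^{-400/1199}$.

*The tilted problems.* With probability $1-\mathcal O(T^{-2})$, every call to Tilt has accuracy $\widetilde{\mathcal O}((n/T)^{1/3})=\widetilde{\mathcal O}(\gamma K^{-4/3})$. We may assume this is at most $\gamma/(4K)$. Otherwise $T$ is bounded by a fixed power of $\Lambda$, and the theorem is trivial. Thus every output $y=\mathrm{Tilt}(a)$ satisfies
$$f(y)\le f^*+3\gamma,\qquad\langle a,y-x^\circ\rangle\ge\langle a,u^\circ\rangle-\frac1{4K}.\tag{10}$$

*Unselected coordinates.* Given the past and $\pi$, the variable $Y_\delta-Y_0$ has sub-Gaussian norm $\widetilde{\mathcal O}(1)$, since $|f(y)-f(0)|\le\|y\|_\infty$. So $\widehat\kappa_i-\kappa_i$ satisfies Bernstein's condition with $\sigma^2,B=\widetilde{\mathcal O}(1/p)$.

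With probability $1-\mathcal O(T^{-2})$, every epoch average of $\widehat\kappa_i$ is therefore within
$$\widetilde{\mathcal O}\big(\sqrt{K^3/(pT)}\big)=\widetilde{\mathcal O}(K^6\varepsilon^{3/2})$$
of the epoch average $\bar\kappa_i$ of $\kappa_i$. The $\bar\kappa_i$ are nonnegative with sum $\mathcal O(h^2)$, and $h^2/N=16K^6\varepsilon^{3/2}$. Hence
$$\bar\kappa_i=\widetilde{\mathcal O}(K^6\varepsilon^{3/2})\qquad\text{for all }i\notin A.\tag{11}$$
Assume from now on that (10) and (11) hold throughout the run.

*Few epochs are bad.* The vector $b$ of Lemma 5 is constant within an epoch. Call the epoch *bad* if $A$ meets the support of $b$. In any other epoch, (11) and $\|b\|_1\le4K$ show that the average of $\frac\alpha h\sum_i|b_i|\kappa_i$ is $\widetilde{\mathcal O}(\varepsilon)$.

While an index $i\in A$ is processed, the current matrix $R'$ must at some point satisfy $|(R'u^\circ)_i|\le1/(2K)$. Suppose not. By (10), every repetition then appends a column $v$ with $|\langle R'e_i,v\rangle|\ge1/(4K)$. By the Sherman–Morrison formula, this lowers $R'_{ii}$ by at least
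$$\frac{\langle R'e_i,v\rangle^2}{1+v^\top R'v}\ge\frac1{80K^2}.$$
Since $0\le R'_{ii}\le1$, this cannot happen $81K^2$ times.

Now consider a bad epoch that starts with the matrix $R$. For some $i$ and some later matrix $R'$ in that epoch, $|((R-R')u^\circ)_i|\ge1/(2K)$. Since $0\preceq R-R'\preceq I$,
$$\langle u^\circ,(R-R')u^\circ\rangle\ge\|(R-R')u^\circ\|_2^2\ge\frac1{4K^2}.$$
The quantity $\langle u^\circ,Ru^\circ\rangle$ lies in $[0,4]$ and never increases. So at most $16K^2$ of the $K^3$ epochs are bad. In those epochs we use the bound $\widetilde{\mathcal O}(K\varepsilon)$. The minimum in Lemma 5 therefore averages to $\widetilde{\mathcal O}(\varepsilon)$ over the whole run.

*The cost of smoothing.* Let $H=\nabla^2f(x^*)$. At a step with iterate $x$, Taylor's formula gives
$$\mathbb Ef(x^*+\zeta)-f^*\le\frac{h^2}2\Big[p\operatorname{tr}H+\operatorname{tr}(H\Sigma)+(x-x^\circ)^\top H(x-x^\circ)\Big]+\widetilde{\mathcal O}(h^3).$$
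By C2 and Lemma 6, the first two terms contribute $\widetilde{\mathcal O}(h^2K^{-8})=\widetilde{\mathcal O}(\varepsilon)$.

For $y\in\mathbb B$, convexity and Taylor's formula for $f(x^*+h(y-x^*))$ give
$$\tfrac12h^2(y-x^*)^\top H(y-x^*)\le h(f(y)-f^*)+2h^3.$$
Apply this to $y=x$ and $y=x^\circ$. Since $h\gamma+h^3\lesssim\varepsilon$, we obtain
$$\mathbb Ef(x^*+\zeta)-f^*\le2h(f(x)-f^*)+\widetilde{\mathcal O}(\varepsilon).$$

*Conclusion.* Let $x_k$ be the iterates and $g_k$ the conditional means of the losses. Averaging Lemma 5 over the run gives
$$\frac{1-2h}T\sum_k(f(x_k)-f^*)\le\frac1T\sum_k\langle g_k,x_k-x^*\rangle+\widetilde{\mathcal O}(\varepsilon).$$
Both averages are always $\mathcal O(1)$ in absolute value. So the event that (10) or (11) fails contributes $\mathcal O(T^{-2})$ in expectation.

Finally, $\mathbb E\|\widehat g_k\|_\infty^2=\widetilde{\mathcal O}(\rho^{-2})$. By (1), the expected average on the right is $\widetilde{\mathcal O}(1/(\rho\sqrt T))=\widetilde{\mathcal O}(\varepsilon)$. Convexity transfers the bound to the average iterate. Running the algorithm with a fifth of the budget completes the proof. ∎
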